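# The price of Rubin's missing at random assumption for matched pairs with missingness in a single arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Rubin's definition of missing at random (MAR), the missingness of one subject may depend on the observed values of other subjects. We ask which mean differences in matched pairs can be detected by a test that keeps its level under all such mechanisms. We assume a bounded and fully observed first component, sub-Gaussian errors with a known bound, and a regression of the paired difference on the first component that lies in a known Hölder ball of order $s>1/2$. When the complete pairs cover the range of the first component, the optimal rate is $n^{-s/(2s+1)}$ instead of $n^{-1/2}$. Power may also be required only when subjects are observed independently, with a $\beta$-Hölder probability bounded away from zero. The optimal rate is then $n^{-(s+\beta)/(2s+1)}$ for $\beta<1/2$ and $n^{-1/2}$ for $\beta>1/2$. A single test with finite-sample level attains all these rates. The lower bounds use only sequential sampling rules. For such rules, under the same coverage condition, the root-$n$ rate returns if the order of measurement is recorded.

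## 1 Introduction

In many paired studies the first measurement is available for every subject and the second only for some. Tests of equal means for this pattern include the normal-theory test of Little [1] and the bootstrap tests of Amro, Pauly and Ramosaj [2]. Tests of the latter type have recently been developed for functional data [3]. The theory in [2] assumes that values are missing completely at random (MCAR). Its simulations also include a MAR mechanism, which had little effect on the type-I error.

That mechanism does not act subject by subject, since it uses the sample variance of all first components. Accordingly, the supplement of [2] defines MAR for the whole data array, as Rubin [4] did. Seaman et al. [5] discuss the difference between the two notions. For a single incomplete arm, Rubin's notion includes a common way of working. The investigator measures some second components, looks at the results, and then decides whom to measure next. The final data set shows which pairs are complete, but not the order in which they were completed.

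This raises a question: *how much power must a test give up in order to keep its level under every MAR mechanism?* One might expect that at most a constant factor is lost. The mechanism cancels from the likelihood [4]. Moreover, for subject-wise MAR, a sufficiently smooth regression function permits root-$n$ inference however rough the missingness probability is [6, 7].

We show that a power of $n$ is lost. Our model has a bounded first component, sub-Gaussian errors and an $s$-Hölder regression function with $s>1/2$. Even when complete pairs are plentiful everywhere, the mean difference can be detected only at the rate $n^{-s/(2s+1)}$ at which the whole regression function can be estimated. If power is required only under subject-wise mechanisms, root-$n$ detection is possible when the missingness probability has Hölder exponent above $1/2$. It is impossible when the exponent is below $1/2$. This threshold does not depend on $s$, so smoothness of the regression no longer compensates for rough missingness.

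Section 2 introduces the model and the mechanisms. Section 3 gives a test built from quadratic forms, together with its level and power. Section 4 gives the matching lower bounds. Section 5 compares them with existing results and shows that recording the order removes the loss. Section 6 illustrates the main construction with two subjects, and Section 7 discusses limitations. All proofs are in the supplement.

## 2 Statistical Model and Hypotheses

Let $(X_{1j},X_{2j})$, $j=1,\dots,n$, be i.i.d. pairs with law $P$ and means $\mu_1,\mu_2$. Write
$$X_j=X_{1j},\qquad D_j=X_{1j}-X_{2j},\qquad f(x)=E[D_j\mid X_j=x],\qquad e_j=D_j-f(X_j).$$
Then $\delta=\mu_1-\mu_2=Ef(X_j)$. We test $H_0:\{\delta=0\}$ against $H_1:\{\delta\ne0\}$.

Fix $s>1/2$ and $L,\sigma>0$, and put $d=\lceil s\rceil-1$. Let $\mathcal F$ be the set of functions on $[0,1]$ with
$$\max_{0\le i\le d}\|f^{(i)}\|_\infty\le L,\qquad |f^{(d)}(x)-f^{(d)}(x')|\le L|x-x'|^{s-d}.$$

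**Assumption 1.** $X_j\in[0,1]$, $f\in\mathcal F$, and $E[\exp(\lambda e_j)\mid X_j]\le\exp(\lambda^2\sigma^2/2)$ for all $\lambda\in\mathbb R$.

The class of these laws is denoted by $\mathcal P$. Let $R\subseteq\{1,\dots,n\}$ be the set of complete pairs. We also write $R$ for its indicator vector, and $*$ for component-wise multiplication. The data are $X=(X_1,\dots,X_n)$, $R$ and $D_R=(D_j)_{j\in R}$.

A mechanism $g$ is **MAR** if, for every set $r$,
$$\Pr(R=r\mid X,D)=g_r(X,D_r).$$
This is the definition in [2], called "everywhere MAR" in [5]. The mechanism is unknown to the statistician. We single out two types of MAR mechanism.

* A **sequential** mechanism starts from $X$ and measures subjects one at a time. The choice of the next subject, and the decision to stop, may use the values seen so far and independent randomization.
* A **subject-wise** mechanism includes the subjects independently, with probabilities $\pi(X_j)$ given all the data.

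Fix $\kappa\in(0,1/32]$ and $H\ge1$. For $\beta\in[0,1]$, let $\mathcal U_\beta$ be the class of subject-wise mechanisms with
$$\kappa\le\pi\le1,\qquad |\pi(x)-\pi(x')|\le H|x-x'|^\beta .$$
Thus $\mathcal U_0$ imposes no smoothness. For general mechanisms, the following condition takes the place of $\pi\ge\kappa$.

**Assumption 2.** With probability at least $1-1/n$, every interval $I\subseteq[0,1]$ of length $|I|\ge(\log n)^2/n$ contains the first components of at most $n|I|/\kappa$ subjects and of at least $\kappa n|I|$ complete pairs.

We call $(P,g)$ **regular** if $P\in\mathcal P$, $g$ is MAR and Assumption 2 holds. For example, Assumption 2 holds for large $n$ when $X_j$ is uniform and $g$ is subject-wise with $\pi\ge1/4$.

Under MAR the observed errors need be neither independent nor centred. They do satisfy the following bound.

**Proposition 2.1.** *Let $P\in\mathcal P$, let $g$ be MAR, and let $\Pi$ be an orthogonal projection of $\mathbb R^n$ of rank at most $p$ that depends only on $X$. Then, for $x>0$,*
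$$\Pr\big(|\Pi(R*e)|^2>4\sigma^2(p+x)\big)\le\exp(-x).$$

The proof combines the ignorability of the likelihood with a standard Gaussian mixing argument [8, 9].

## 3 Statistics and Asymptotics

We identify a function with the vector of its values at $X_1,\dots,X_n$. Write $\langle a,b\rangle=n^{-1}\sum_ja_jb_j$ and $\|a\|^2=\langle a,a\rangle$. Let $J=2^{l_n}$ be the power of two with
$$J\le n^{1/(2s+1)}<2J .$$

Let $\mathcal V_l$ be the space of functions that are polynomials of degree at most $d$ on each of the $2^l$ dyadic intervals of $[0,1]$. Let $\Pi_l$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal V_l$. For a candidate $\tilde f\in\mathcal F$ and a level $\alpha\in(0,1)$, set
$$Q_l(\tilde f)=n\big\|\Pi_l\{R*(D-\tilde f)\}\big\|^2,\qquad c_l=4\sigma^2\big\{(d+1)2^l+\log(2^{l+2}/\alpha)\big\}.$$
The test statistic is
$$T_Q=\min_{\tilde f\in\mathcal F}\ \max\left\{\frac{Q_0(\tilde f)}{c_0},\dots,\frac{Q_{l_n}(\tilde f)}{c_{l_n}},\ \frac{n\langle1,\tilde f\rangle^2}{2L^2\log(4/\alpha)}\right\},$$
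and the test is $\varphi_Q=\mathbb 1\{T_Q>1\}$. It rejects when no smooth function with average close to zero fits the complete pairs at all scales. The minimum exists because $\mathcal F$ is compact. Multiscale residual constraints of this kind are familiar from nonparametric regression [10, 11].

**Theorem 3.1.** *For every $n$, every $P\in\mathcal P$ with $\delta=0$ and every MAR mechanism, $E\varphi_Q\le\alpha$.*

To describe the power, put
$$r_n(\beta)=\max\big\{n^{-1/2},\ n^{-(s+\beta)/(2s+1)}\big\}.$$
The second term is the larger one exactly when $\beta<1/2$, and $r_n(0)=n^{-s/(2s+1)}$.

**Theorem 3.2.** *For every $\varepsilon>0$ and $\beta\in[0,1]$ there is a constant $C$ such that, for all large $n$, $E\varphi_Q\ge1-\varepsilon$ uniformly in each of the following cases:*

*(a) $(P,g)$ is regular and $|\delta|\ge Cr_n(0)$;*

*(b) $P\in\mathcal P$, $g\in\mathcal U_\beta$ and $|\delta|\ge Cr_n(\beta)$, with an additional factor $\log n$ if $\beta=1/2$.*

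The test does not use $\beta$. In particular, it has root-$n$ power when subjects are missing independently with a constant probability.

## 4 Sequential Mechanisms and Lower Bounds

The main step is to construct two scenarios with different means in which the observed data have exactly the same law. In one, the sampling ignores the outcomes. In the other, it is sequential.

Put $\chi(\theta)=(1-|\theta|)_+$, with derivative $\chi'(\theta)=-\operatorname{sign}(\theta)\mathbb 1\{|\theta|<1\}$. For $0\le\eta\le1/8$, define the probability density
$$\nu_\eta(\theta)=\tfrac14+\eta\chi'(\theta),\qquad\theta\in[-2,2].$$
Its mean is $-\eta$, and $\nu_0$ is uniform.

**Proposition 4.1.** *There is an absolute constant $c_*\in(0,1/8]$ with the following property.*

*Let $Y_1,\dots,Y_M$ be independent, with densities $1+\theta z_j(y)$ relative to a probability measure, where $\theta\in[-2,2]$ and $|z_j|\le1/(4\sqrt M)$. Let $g$ observe a uniformly random subset whose size has distribution $(q_k)$, so that $g_r=q_{|r|}/\binom M{|r|}$. Suppose that $k_0,m$ are positive integers with $k_0+3m\le M$, and that $q_k\ge q_*/m$ for $k_0\le k\le k_0+3m$.*

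*Then, for $0<\eta\le c_*q_*m/M$, there are sequential mechanisms $\tilde g^\theta$ such that:*

*(i) $\tilde g_r^\theta\le3g_r$ for all $r$, all $\theta$ and all data;*

*(ii) the law of $(R,Y_R)$ when $\theta\sim\nu_\eta$ and $\tilde g^\theta$ is used equals its law when $\theta\sim\nu_0$ and $g$ is used.*

When the sample size varies over a range of order $M$, the shift $\eta$ is a fixed fraction of a standard error. Because (ii) is an identity, it can be applied in a growing number of intervals of the first component at once. The resulting shifts all have the same sign and do not average out.

**Theorem 4.1.** *Let $\beta\in[0,1]$ and $\varepsilon>0$. There is a constant $c>0$ such that, for all large $n$, every test $\varphi$ satisfies*
$$\inf_{\substack{(P,g)\ \mathrm{regular},\ g\in\mathcal U_\beta\\ |\delta|\ge c\,r_n(\beta)}}E\varphi\ \le\ \sup_{\substack{(P,g)\ \mathrm{regular},\ g\ \mathrm{sequential}\\ \delta=0}}E\varphi\ +\ \varepsilon .$$

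Let $\alpha+\varepsilon<1$, and let $\mathcal A$ be a class of pairs $(P,g)$. Consider tests that have level $\alpha$ for all null laws in $\mathcal P$ and all MAR mechanisms. Let $\delta_n^*(\mathcal A)$ be the infimum of the numbers $t$ for which such a test has power at least $1-\varepsilon$ at every member of $\mathcal A$ with $|\delta|\ge t$. Theorems 3.1, 3.2 and 4.1 give the answer to our question.

**Corollary 4.1.** *For $\beta\in[0,1]$ with $\beta\neq1/2$,*
$$\delta_n^*(\text{regular pairs})\asymp n^{-s/(2s+1)},\qquad \delta_n^*(\mathcal P\times\mathcal U_\beta)\asymp\begin{cases}n^{-(s+\beta)/(2s+1)},&\beta<1/2,\\ n^{-1/2},&\beta>1/2.\end{cases}$$

Theorem 4.1 has two further consequences. First, suppose that a sequence of tests is uniformly consistent against the regular alternatives in $\mathcal U_0$ at a distance $o(n^{-s/(2s+1)})$. Then its worst-case type-I error under regular sequential sampling tends to one. Second, no estimator $\hat\delta$ is uniformly root-$n$ consistent over regular pairs. This follows by applying the theorem to $\mathbb 1\{|\hat\delta|>cr_n(0)/2\}$.

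## 5 Comparison with existing methods

The three statistics in [2] are quadratic forms in two estimators of $\delta$. These estimators differ by the gap between the first-component means of complete and incomplete pairs. The gap does not vanish when $\pi(X_j)$ is correlated with $X_j$, so these statistics are in general not centred under MAR. Theorem 4.1 shows that, over $\mathcal P$, no recentring or resampling can give validity under MAR together with root-$n$ power against all of $\mathcal U_0$.

For subject-wise MAR, Robins and Ritov [12] showed that some smoothness is necessary for uniform inference. Robins et al. [6, 7] located the root-$n$ threshold at $s+\beta=1/2$ in dimension one, under conditions on the covariate density. Our lower bound uses their idea of perturbing the regression and the missingness probability on the same cells. What is new is Proposition 4.1, which hides the perturbation at the noise level of each cell and so defeats every finite $s$. Weighting with an allowance for worst-case bias, which we use in the power proof, appears for fixed designs in [13].

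The closest lower bounds concern linear regression with unrestricted adaptive covariates. There, the error for a single coefficient or linear functional can grow with the square root of the dimension [14, 15, 16]. Those bounds hold with the order of the observations known. For a different estimation problem, the effect of reducing an adaptive record to histograms is studied in [17]. In our model, adaptivity alone does not change the rate.

**Theorem 5.1.** *Suppose that the order of measurement is recorded. There is a test of level $\alpha$, for all null laws in $\mathcal P$ and all sequential mechanisms, with the following property. For every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$, its power is at least $1-\varepsilon$ at all regular sequential pairs with $|\delta|\ge Cn^{-1/2}$.*

*Without a record of the order, the same holds if "sequential" is replaced by "depending only on $X$".*

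The proof uses predictable weights, as is usual for adaptive experiments [18]. The loss in Corollary 4.1 is thus caused by outcome-dependent sampling together with the missing order.

## 6 An Example with Two Subjects

The phenomenon behind Proposition 4.1 can be checked by hand. Two subjects have independent binary outcomes with success probability $p\in\{1/4,3/4\}$. One subject, chosen at random, is measured first.

In Scenario I the two values of $p$ are equally likely, and the other subject is measured with probability $1/2$. In Scenario II the weights of $p$ and the probabilities of measuring the other subject are as follows.

| $p$ | weight | after a success | after a failure |
|---|---|---|---|
| $3/4$ | $9/16$ | $11/27$ | $1/9$ |
| $1/4$ | $7/16$ | $1$ | $13/21$ |

Both scenarios give the same law to the observed data.

| one success | one failure | two successes | two failures | one of each |
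|---|---|---|---|---|
| $1/4$ | $1/4$ | $5/32$ | $5/32$ | $3/16$ |

Yet the mean of $p$ is $1/2$ in Scenario I and $17/32$ in Scenario II. The order would distinguish them. In Scenario I, the two orders of a mixed result have probability $3/32$ each. In Scenario II they have probabilities $1/8$ and $1/16$.

## 7 Discussion and outlook

In the smoothness model considered here, Rubin's MAR and subject-wise MAR lead to different optimal rates for the same mean difference. When second measurements are commissioned in the light of earlier ones, it is therefore worth recording their order.

The lower bound is uniform over a class, and its least favourable laws change with $n$. It pairs different laws with different mechanisms. This is allowed when the two sets of parameters vary independently, but it does not affect a Bayesian analysis in which they are independent a priori. It also does not apply to a fixed parametric model such as the bivariate normal.

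The test $\varphi_Q$ needs $s$, $L$ and $\sigma$, and its constants are conservative. It is meant to establish the rates, and we have not studied its small-sample power. At $\beta=1/2$ our upper and lower bounds differ by a factor $\log n$. Closing this gap and finding sharp constants are left for future work.

## References

1. Little RJA. Inference about means from incomplete multivariate data. *Biometrika* 1976; 63: 593–604.
2. Amro L, Pauly M, Ramosaj B. Asymptotic based bootstrap approach for matched pairs with missingness in a single-arm. arXiv:1912.04902, 2019.
3. Baumeister M, Pauly M, Smaga Ł. Inference for functional matched pairs with missingness in a single arm. arXiv:2611.37208, 2026.
4. Rubin DB. Inference and missing data. *Biometrika* 1976; 63: 581–592.
5. Seaman S, Galati J, Jackson D, Carlin J. What is meant by "missing at random"? *Statist Sci* 2013; 28: 257–268.
6. Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. *Electron J Stat* 2009; 3: 1305–1321.
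7. Robins J, Li L, Mukherjee R, Tchetgen Tchetgen E, van der Vaart A. Minimax estimation of a functional on a structured high-dimensional model. *Ann Statist* 2017; 45: 1951–1987.
8. Abbasi-Yadkori Y, Pál D, Szepesvári C. Improved algorithms for linear stochastic bandits. *NeurIPS* 2011.
9. Hsu D, Kakade S, Zhang T. A tail inequality for quadratic forms of subgaussian random vectors. *Electron Commun Probab* 2012; 17.
10. Dümbgen L. Optimal confidence bands for shape-restricted curves. *Bernoulli* 2003; 9: 423–449.
11. Davies PL, Kovac A, Meise M. Nonparametric regression, confidence regions and regularization. *Ann Statist* 2009; 37: 2597–2625.
12. Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat Med* 1997; 16: 285–319.
13. Armstrong TB, Kolesár M. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 2021; 89: 1141–1177.
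14. Khamaru K, Deshpande Y, Lattimore T, Mackey L, Wainwright MJ. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
15. Lattimore T. A lower bound for linear and kernel regression with adaptive covariates. *COLT* 2023.
16. Lin L, Ying M, Ghosh S, Khamaru K, Zhang CH. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532, 2023.
17. *Two histograms can match a full adaptive log.* arXiv:2612.49703.
18. Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S. Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 2021; 118: e2014602118.

## Supplementary Material: Proofs

Constants $C$ and $c$ may change from line to line. They never depend on $n$, $P$ or $g$. In the proof of Proposition 4.1 they are absolute.

### Proof of Proposition 2.1

Condition on $X$ and fix $\lambda\in\mathbb R^n$. The variables $\xi_j=\exp(\lambda_je_j)/E\exp(\lambda_je_j)$ are independent with mean one. Since $g_r$ does not involve $D_j$ for $j\notin r$, and $\sum_rg_r=1$,
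$$E\prod_{j\in R}\xi_j=\sum_rE\Big[g_r\prod_{j\in r}\xi_j\Big]=\sum_rE\Big[g_r\prod_{j=1}^n\xi_j\Big]=1 .$$
Assumption 1 therefore gives
$$E\exp\{\lambda^\top(R*e)\}\le\exp(\sigma^2|\lambda|^2/2).$$
Insert $\lambda=\Pi Z/(\sqrt2\sigma)$, with $Z$ an independent standard normal vector, and integrate over $Z$. This yields
$$E\exp\{|\Pi(R*e)|^2/(4\sigma^2)\}\le2^{p/2}.$$
Markov's inequality completes the proof. ∎

### Proof of Theorem 3.1

Proposition 2.1 gives $\Pr(Q_l(f)>c_l)\le\alpha2^{-l-2}$, and these bounds sum to at most $\alpha/2$. Since $|f|\le L$, Hoeffding's inequality gives
$$\Pr\big\{n(\langle1,f\rangle-\delta)^2>2L^2\log(4/\alpha)\big\}\le\alpha/2 .$$
If $\delta=0$ and none of these events occurs, the choice $\tilde f=f$ shows that $T_Q\le1$. ∎

### Proof of Theorem 3.2

Apply the preceding bounds with $\varepsilon/2$ in place of $\alpha$. With probability at least $1-\varepsilon/2$, we then have $Q_l(f)\le C2^l$ for all $l\le l_n$ and $|\langle1,f\rangle-\delta|\le Cn^{-1/2}$.

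Suppose that this event occurs and that the test accepts, with minimizer $\tilde f$. Then $u=f-\tilde f$ belongs to $2\mathcal F$, and
$$\|\Pi_l(R*u)\|\le C\sqrt{2^l/n}\quad(l\le l_n),\qquad|\delta|\le|\langle1,u\rangle|+Cn^{-1/2}.\tag{S1}$$
It suffices to bound $|\langle1,u\rangle|$ by the stated rate outside a further event of probability at most $\varepsilon/2$.

Let $u_l\in\mathcal V_l$ be the piecewise Taylor polynomial of $u$ at the left endpoints of the dyadic intervals. Then
$$\|u-u_l\|_\infty\le2L2^{-ls}.\tag{S2}$$

*Part (a).* We first show that, on the event in Assumption 2 and for large $n$,
$$\|v\|^2\le C\|R*v\|^2\qquad(v\in\mathcal V_{l_n}).\tag{S3}$$
Split a dyadic interval $I$ of length $1/J$ into $2d+1$ equal parts. Each of the $d+1$ odd-numbered parts contains at least $cn/J$ complete pairs. In each of these parts, choose the complete pair at which $v^2$ is smallest. The chosen points are separated by at least $|I|/(2d+1)$, so Lagrange interpolation gives
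$$\sup_Iv^2\le C\,\frac Jn\sum_{j\in R,\ X_j\in I}v(X_j)^2 .$$
The interval $I$ contains at most $n/(\kappa J)$ subjects. Summing over $I$ proves (S3).

Now take $v=u_{l_n}$. By (S1) and (S2),
$$\|R*v\|^2=\langle v,R*u\rangle-\langle v,R*(u-v)\rangle\le C\|v\|\big(\sqrt{J/n}+J^{-s}\big).$$
With (S3) and (S2), this gives $|\langle1,u\rangle|\le\|u\|\le Cr_n(0)$.

*Part (b).* Let $w\in\mathcal V_{l_n}$ be the projection of $1/\pi$ with respect to the inner product $\langle\pi a,b\rangle$. Then $w$ is determined by $X$ and $\pi$, and $1-\pi w$ is orthogonal to $\mathcal V_{l_n}$.

Let $a_l$ be the step function that agrees with $1/\pi$ at the left endpoints of the dyadic intervals of level $l$. Then $\|a_l-1/\pi\|_\infty\le C2^{-l\beta}$. Since $\kappa\le\pi\le1$, the projection property gives $\|w-1/\pi\|\le CJ^{-\beta}$. Telescoping the $a_l$, and adding $w-a_{l_n}$ to the last term, we obtain
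$$w=\sum_{l=0}^{l_n}w_l,\qquad w_l\in\mathcal V_l,\qquad\|w_l\|\le C2^{-l\beta}.$$
Also $\|w\|\le C$. Put $\xi=(\pi-R)*w$ and decompose
$$\langle1,u\rangle=\langle w,R*u\rangle+\langle1-\pi w,u-u_{l_n}\rangle+\langle\xi,u\rangle .$$

By (S1), the first term is at most $Cn^{-1/2}\sum_{l\le l_n}2^{l(1/2-\beta)}$ in absolute value. Because $J^{s+1/2}\asymp n^{1/2}$, this is $O(r_n(\beta))$ for $\beta\ne1/2$. It is $O(n^{-1/2}\log n)$ for $\beta=1/2$.

By (S2), the second term is at most $CJ^{-s-\beta}\le Cr_n(\beta)$ in absolute value.

For the third term, write $u=\sum_{l\ge0}(u_l-u_{l-1})$ with $u_{-1}=0$. On a dyadic interval $I$ of level $l$, the summand is a polynomial of degree at most $d$ in the rescaled coordinate $t\in[0,1]$. By (S2), its coefficients are bounded by $C2^{-ls}$. Given $X$, the $\xi_j$ are independent and centred, with variances at most $w(X_j)^2$. Hence
$$
\begin{aligned}
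E\Big[\sup_{u\in2\mathcal F}|\langle\xi,u\rangle|\ \Big|\ X\Big]
&\le C\sum_{l\ge0}2^{-ls}\sum_I\frac1n\Big(\sum_{X_j\in I}w(X_j)^2\Big)^{1/2}\\
&\le\frac{C\|w\|}{\sqrt n}\sum_{l\ge0}2^{l(1/2-s)}\le\frac C{\sqrt n},
\end{aligned}
$$
where the last step uses $s>1/2$. Markov's inequality completes the proof. ∎

### Proof of Proposition 4.1

Write $z_j=z_j(y_j)$ and $\ell_\theta(r)=\prod_{j\in r}(1+\theta z_j)$. All functions of a set $r$ below depend on the data only through $y_r$. For such a function $F$ and $|r|=k\ge1$, put
$$\bar F(r)=\frac1k\sum_{j\in r}F(r\setminus\{j\}).$$
Integrals are over $[-2,2]$.

*Step 1: a bounded function with two prescribed moments.* For $|t|\le1$ put
$$A_t=\frac{\ell_t}{\ell_{t+1}+\ell_{t-1}},\qquad B_t=\frac{\ell_{t+1}-\ell_{t-1}}{\ell_{t+1}+\ell_{t-1}}.$$
Define
$$W_\theta=\chi(\theta-1)A_{\theta-1}-\chi(\theta+1)A_{\theta+1}-\chi(\theta)B_\theta,$$
where a term is zero when its factor $\chi$ vanishes. For any bounded function $\phi$, a change of variables gives
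$$\int\phi(\theta)W_\theta\ell_\theta\,d\theta=\int\chi(t)A_t\big[\ell_{t+1}\{\phi(t+1)-\phi(t)\}+\ell_{t-1}\{\phi(t)-\phi(t-1)\}\big]dt .$$
Taking $\phi=1$ and $\phi(\theta)=\theta$, we get, for every $r$,
$$\int W_\theta\ell_\theta\,d\theta=0,\qquad\int\theta W_\theta\ell_\theta\,d\theta=\int\chi(\theta)\ell_\theta\,d\theta.\tag{S4}$$

We claim that
$$|W_\theta(r)|\le C,\qquad|\bar W_\theta(r)-W_\theta(r)|\le C/k.\tag{S5}$$
Fix $t$ and put $x_j=z_j/(1+tz_j)$, so that $|x_j|\le1/(3\sqrt M)$. Let
$$\Lambda_j=\operatorname{artanh}x_j,\qquad\Gamma_j=-\tfrac12\log(1-x_j^2),$$
and let $\Lambda,\Gamma$ be their sums over $j\in r$. Then $\Lambda_j^2\le1/M$ and $0\le\Gamma_j\le1/M$. Moreover $\ell_{t\pm1}/\ell_t=\exp(-\Gamma\pm\Lambda)$, so
$$A_t=\frac{\exp(\Gamma)}{2\cosh\Lambda},\qquad B_t=\tanh\Lambda .$$

Let $F(\Lambda,\Gamma)$ be either of these functions. On $\mathbb R\times[0,1]$, the functions $F$, $\Lambda\,\partial_\Lambda F$, $\partial_\Lambda^2F$ and $\partial_\Gamma F$ are bounded. Taylor's formula gives
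$$\frac1k\sum_{j\in r}F(\Lambda-\Lambda_j,\Gamma-\Gamma_j)-F(\Lambda,\Gamma)=-\frac{\Lambda\,\partial_\Lambda F}k+O(1/M)=O(1/k).$$
This proves (S5).

*Step 2: a perturbation that cannot be observed.* Put
$$h_k=\frac{(m-|k-k_0-m|)_+}{m^2},\qquad v_k=\sum_{i\ge k}h_i .$$
Then $v_0=1$, $0\le h_k\le1/m$ and $|h_k-h_{k-1}|\le1/m^2$. Also $h_k=0$ unless $k_0<k<k_0+2m$.

For $|r|=k$ define
$$V_\theta(r)=v_k\chi'(\theta)+(k+1)h_kW_\theta(r).$$
Put $\Delta_\theta=\bar V_\theta-V_\theta$ for $k\ge1$, and $\Delta_\theta(\emptyset)=0$. For $k\ge1$,
$$\Delta_\theta(r)=h_{k-1}\chi'(\theta)+kh_{k-1}\bar W_\theta(r)-(k+1)h_kW_\theta(r).$$

Since $\ell_\theta(r)=(1+\theta z_j)\ell_\theta(r\setminus\{j\})$, identity (S4) gives
$$k\int\bar W_\theta(r)\ell_\theta(r)\,d\theta=\int\chi(\theta)\sum_{j\in r}z_j\ell_\theta(r\setminus\{j\})\,d\theta=\int\chi(\theta)\,\partial_\theta\ell_\theta(r)\,d\theta .$$
Using (S4) once more, we find
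$$\int\Delta_\theta(r)\ell_\theta(r)\,d\theta=h_{k-1}\int\partial_\theta\{\chi(\theta)\ell_\theta(r)\}\,d\theta=0.\tag{S6}$$

To bound $\Delta_\theta$, write it as
$$h_{k-1}\chi'+kh_{k-1}(\bar W_\theta-W_\theta)+\{kh_{k-1}-(k+1)h_k\}W_\theta .$$
By (S5),
$$|V_\theta|\le\frac{CM}m\,\mathbb 1\{k<k_0+2m\},\qquad|\Delta_\theta|\le\frac{CM}{m^2}\,\mathbb 1\{k_0<k\le k_0+2m\}.$$
Let $G_k=\sum_{i>k}q_i$. Then $G_k\ge q_*$ for $k<k_0+2m$. If $c_*$ is small enough, it follows that, for all $k$,
$$\eta|V_\theta|\le G_k/8,\qquad\eta|\Delta_\theta|\le q_k/8.\tag{S7}$$

*Step 3: the mechanism.* Put $U_\theta(r)=G_k/4+\eta V_\theta(r)$ and $\bar U_\theta(\emptyset)=\nu_\eta(\theta)$. By (S7), $U_\theta\ge0$ and
$$\bar U_\theta(r)-U_\theta(r)=q_k/4+\eta\Delta_\theta(r)\in[q_k/8,\ 3q_k/8].$$
This includes $k=0$, because $V_\theta(\emptyset)=\chi'(\theta)$. Also $U_\theta=0$ when $k=M$.

Start from the empty set. When the set measured so far is $r$, continue with probability $U_\theta(r)/\bar U_\theta(r)$, where $0/0=0$. On continuing, measure a uniformly chosen new subject. This is a sequential mechanism.

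Given all outcomes, the probability of reaching $r$ is
$$\frac{\bar U_\theta(r)}{\nu_\eta(\theta)\binom Mk}.$$
This follows by induction on $k$, using $(M-k+1)\binom M{k-1}=k\binom Mk$. The probability of stopping at $r$ is therefore
$$\tilde g^\theta_r=\frac{q_k/4+\eta\Delta_\theta(r)}{\nu_\eta(\theta)\binom Mk}.$$
Since $\nu_\eta\ge1/8$, assertion (i) follows. By (S6),
$$\int\nu_\eta(\theta)\,\tilde g_r^\theta\,\ell_\theta(r)\,d\theta=g_r\int\nu_0(\theta)\,\ell_\theta(r)\,d\theta .$$
The two sides are the densities of $(R,Y_R)$ in the two scenarios, which proves (ii). ∎

### Proof of Theorem 4.1

*Step 1: the laws.* Put $\tau=\sigma/2$ and $S(y)=\exp(1/2)\sin(y/\tau)/\tau$. For $f\in\mathcal F$ with $|f|\le\tau/2$, define $P_f$ as follows. The variable $X_j$ is uniform on $[0,1]$. Given $X_j=x$, the difference $D_j$ has density $1+f(x)S(y)$ relative to $N(0,\tau^2)$. This density is at least $1/6$, and
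$$E[\exp(\lambda D_j)\mid X_j=x]=\exp(\lambda^2\tau^2/2)\{1+f(x)\sin(\lambda\tau)/\tau\}.$$
Hence the regression function is $f$. The inequality $|\sin y-y|\le y^2/2$ gives
$$E[\exp(\lambda e_j)\mid X_j]\le\exp(3\lambda^2\tau^2/4),$$
so $P_f\in\mathcal P$.

The chi-square divergence between two such laws is at most $C\|f-\tilde f\|_\infty^2$. By Pinsker's inequality,
$$\mathrm{TV}(P_f^{\otimes n},P_{\tilde f}^{\otimes n})\le C\sqrt n\,\|f-\tilde f\|_\infty.\tag{S8}$$

Fix a smooth function $\psi$ with values in $[0,1]$, support in $(1/3,2/3)$ and integral $\bar\psi>0$. Put $\psi_*(x)=\psi(2x-1)$. Below, $a>0$ is a small constant, and $C$ does not depend on $a$.

If $\beta\ge1/2$, compare $f=0$ with $f=an^{-1/2}\psi_*$ under $\pi\equiv1/2$. This mechanism is sequential, and both pairs are regular by the argument in Step 4. The assertion then follows from (S8). From now on let $\beta<1/2$.

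Call the $J/2$ dyadic intervals of length $1/J$ in $[0,1/2)$ *cells*, and call their middle thirds *cores*. Put $\psi_b(x)=\psi(Jx-b+1)$ and $\rho=a\sqrt{J/n}\le aJ^{-s}$. For $|\theta_b|\le2$ and $|t|\le2\rho$, define
$$f_{\theta,t}=\rho\sum_{b=1}^{J/2}\theta_b\psi_b+t\psi_* .$$
For small $a$, these functions belong to $\mathcal F$ and are bounded by $\tau/2$. With $\bar\theta$ the average of the $\theta_b$,
$$\delta=\bar\psi(\rho\bar\theta+t)/2.\tag{S9}$$

*Step 2: the alternative mixture.* Put $\gamma=J^{-\beta}/4$ and $\eta=c_*\gamma/2048$. Let $\omega_b$ be the continuous function that is one on core $b$, zero outside cell $b$, and linear on the two remaining thirds of the cell.

Draw independently $\theta_b\sim\nu_0$ and $\zeta_b$ uniform on $[-\gamma,\gamma]$. Use the law $P_{f_{\theta,t}}$ with $t=\rho\eta$, and the subject-wise mechanism
$$\pi=\tfrac12+\sum_b\zeta_b\omega_b .$$
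We have $1/4\le\pi\le3/4$ and $|\pi(x)-\pi(x')|\le\gamma\min\{2,3J|x-x'|\}\le|x-x'|^\beta$. So the mechanism belongs to $\mathcal U_\beta$.

Let $\mathbb P_1$ be the resulting mixture law of the observed data. Since $\bar\theta=O_p(J^{-1/2})$ and $\eta\sqrt J\to\infty$, (S9) shows that, with prior probability tending to one,
$$\delta\ge\bar\psi\rho\eta/4\ge c\,a\,r_n(\beta).\tag{S10}$$

*Step 3: the null mixture.* Call a cell *good* if the number $M$ of subjects in its core lies in $[n/(4J),\,n/J]$. By Chernoff's bound, all cells are good with probability tending to one.

Condition on $X$ and consider a good cell. Under $\mathbb P_1$, the complete pairs in its core form a uniformly random subset, independent of the outcomes. Its size has distribution
$$q_k=\frac1{2\gamma}\int_{1/2-\gamma}^{1/2+\gamma}\binom Mkp^k(1-p)^{M-k}dp=\frac{\Pr(|Z_k-1/2|\le\gamma)}{2\gamma(M+1)},$$
where $Z_k\sim\mathrm{Beta}(k+1,M-k+1)$.

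Take $k_0=\lceil M/2\rceil$ and $m=\lfloor\gamma M/8\rfloor$. Note that $\gamma^2M\ge cJ^{2s-2\beta}\to\infty$. For large $n$ and $k_0\le k\le k_0+3m$, the mean of $Z_k$ is within $\gamma/2$ of $1/2$, and its variance is at most $1/(4M)$. Chebyshev's inequality gives $q_k\ge1/(8\gamma M)$. Since $m\ge\gamma M/16$, we may take $q_*=1/128$, and then $\eta\le c_*q_*m/M$.

The outcomes in the core have densities $1+\theta_bz_j(y)$ with $z_j(y)=\rho\psi_b(X_j)S(y)$. For $a\le\tau/8$, we have $|z_j|\le1/(4\sqrt M)$. Thus Proposition 4.1 applies.

For each vector $\theta$, define a sequential mechanism $g^\theta$ as follows.

1. In the core of a good cell $b$, use $\tilde g^{\theta_b}$.
2. Then draw $\zeta_b$ from its conditional law in the model of Step 2, given the number of complete pairs in that core. Measure the remaining subjects of the cell independently, with probabilities $1/2+\zeta_b\omega_b(X_j)$.
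3. In a cell that is not good, draw $\zeta_b$ uniformly and sample as in Step 2.
4. On $[1/2,1]$, measure subjects independently with probability $1/2$.

Now draw the $\theta_b$ independently from $\nu_\eta$ and use $g^\theta$. Let $\mathbb P_0'$ be the mixture obtained with $t=\rho\eta$, and let $\mathbb P_0$ be the mixture obtained with $t=-\rho\bar\theta$. By (S9), every component of $\mathbb P_0$ has $\delta=0$.

Given $X$, the data from the different cells and from $[1/2,1]$ are independent under both $\mathbb P_1$ and $\mathbb P_0'$. In a good cell, the data in the core have the same law by Proposition 4.1(ii). Given these data, the rest of the cell also has the same law, because its outcomes do not depend on $\theta_b$. The laws on $[1/2,1]$ agree as well. Hence the two conditional laws coincide whenever all cells are good, and
$$\mathrm{TV}(\mathbb P_1,\mathbb P_0')\to0 .$$

The mechanism $g^\theta$ does not depend on $t$. Therefore (S8) gives
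$$\mathrm{TV}(\mathbb P_0',\mathbb P_0)\le C\sqrt n\,\rho\,E|\bar\theta+\eta|\le Ca,$$
since under $\nu_\eta$ the average $\bar\theta$ has mean $-\eta$ and variance at most $8/J$.

*Step 4: regularity.* Divide $[0,1]$ into dyadic intervals of a common length $h$, with $(\log n)^2/8\le nh\le(\log n)^2/4$. For large $n$, each of them lies in one cell or in $[1/2,1]$.

Consider a subject-wise mechanism with $\pi\ge1/4$. Apart from probability $C\exp(-cnh)$, a given such interval contains between $nh/2$ and $2nh$ subjects, and at least one eighth of them are complete. The same bound holds for mixtures of such mechanisms.

By Proposition 4.1(i), given all the data, each pattern within a cell has at most three times the probability under $g^\theta$ that it has under the mixture of Step 2. So the bound also holds for every $g^\theta$, with $3C$ in place of $C$. The union bound over all the intervals is below $1/n$ for large $n$.

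An interval $I$ with $|I|\ge(\log n)^2/n$ contains grid intervals of total length at least $|I|/2$. It is covered by grid intervals of total length at most $3|I|/2$. It therefore contains at least $n|I|/32$ complete pairs and at most $3n|I|$ subjects. Thus all pairs $(P,g)$ used above are regular.

*Step 5: conclusion.* By (S10), the infimum in the theorem is at most $\mathbb E_1\varphi+o(1)$ for a suitable $c>0$. By Step 3,
$$\mathbb E_1\varphi\le\mathbb E_0\varphi+Ca+o(1).$$
By Step 4, $\mathbb E_0\varphi$ is at most the supremum in the theorem. The $o(1)$ terms do not depend on $\varphi$. Choosing $a$ with $Ca\le\varepsilon/2$ completes the proof. ∎

### Proof of Theorem 5.1

Let $n\ge2$. Divide $[0,1]$ into $N=\lfloor n/(\log n)^2\rfloor$ equal intervals, and let $M_b$ be the number of subjects in interval $b$. Put $k=\lceil\kappa n/N\rceil$. Let $K_b$ consist of the first $k$ subjects measured in interval $b$, or of all those measured if there are fewer. Define
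$$\hat\delta=\sum_b\frac{M_b}{nk}\sum_{j\in K_b}D_j,\qquad Z=\sum_b\frac{M_b}{nk}\sum_{j\in K_b}e_j .$$
Let $\mathcal E$ be the event that $|K_b|=k$ and $M_b\le n/(\kappa N)$ for all $b$.

The weight of each subject is known before its outcome is seen. So, given $X$, the variable $Z$ is a sum of martingale differences. On the event $\{\max_bM_b\le n/(\kappa N)\}$,
$$E[Z^2\mid X]\le\sigma^2\sum_b\frac{M_b^2}{n^2k}\le\frac{\sigma^2}{\kappa^2n}.$$
On $\mathcal E$, we also have
$$|\hat\delta-Z-\langle1,f\rangle|\le LN^{-\min(s,1)}\le Cn^{-1/2},$$
because $s>1/2$. Finally, $E(\langle1,f\rangle-\delta)^2\le L^2/n$. Hence
$$E[(\hat\delta-\delta)^2\mathbb 1_{\mathcal E}]\le C_0/n$$
for a constant $C_0$ that depends only on $s,L,\sigma$ and $\kappa$.

Reject when $\mathcal E$ occurs and $\hat\delta^2>C_0/(\alpha n)$. Markov's inequality gives the level. It also gives the power, since $\Pr(\mathcal E)\ge1-1/n$ for regular pairs.

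A mechanism that depends only on $X$ can be carried out by drawing $R$ first and then measuring its members in the order of their labels. That order is known from the data, which proves the last assertion. ∎
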